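# Preferences, Transitivity, and Triangles: An Approximation Scheme for Building Partial Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Manshadi, Gildea, and Allen (2013) reduce quantifier scope disambiguation to finding a maximum-weight partial order from three-way pairwise probabilities, and they give a 1/3-approximation. We give a deterministic $(1-\varepsilon)$-approximation for every $\varepsilon>0$. Its running time is a fixed polynomial times $f(\varepsilon)$, where $f$ is governed by the triangle removal lemma and is at most a tower of height $O(\log(1/\varepsilon))$. We also show that a steep dependence on $\varepsilon$ is inherent: if 3SAT on inputs of length $m$ cannot be solved in time $2^{m^\gamma}$ for some $\gamma>0$, then no deterministic scheme runs in time $n^{\mathrm{poly}(1/\varepsilon)}$ on $n$ nodes. Finally, for nonnegative weights that need not be probabilities, we obtain the ratio 1/2, which is optimal assuming the Unique Games Conjecture and P ≠ NP.

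## 1 Introduction

The sentence *two editors checked every chapter of some volume* has three quantified phrases. A classifier can estimate, for any two of them, whether the first outscopes the second, the second outscopes the first, or neither. Its favorite answers may be inconsistent, however, because outscoping is transitive. Some procedure has to assemble them into a partial order.

Manshadi, Gildea, and Allen (2013), hereafter **MGA13**, show that minimizing the expected number of mislabeled pairs means finding the partial order whose labels have the largest total probability. Their Theorem 1 guarantees one third of the optimum. We know of no better published guarantee for this objective. This paper improves it and examines how far the improvement can go.

- When the three weights of each pair are probabilities, as in MGA13, we replace 1/3 by $1-\varepsilon$. The algorithm is deterministic, and the degree of its polynomial running time does not depend on $\varepsilon$ (Sect. 3.1–3.3).
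- The guarantee of MGA13 also covers arbitrary nonnegative weights. In that generality we obtain 1/2 in polynomial time, which is optimal assuming the Unique Games Conjecture and P ≠ NP (Sect. 3.4).
- We turn dense Ruzsa–Szemerédi graphs into hard instances. This excludes time $n^{\mathrm{poly}(1/\varepsilon)}$ unless 3SAT has subexponential algorithms. Under a similar assumption on circuits, lowering the height of our tower to $o(\log(1/\varepsilon))$ would improve Fox's bound for the Ruzsa–Szemerédi problem (Sect. 4).

These are worst-case guarantees. Both of our algorithms are slower than the greedy algorithm of MGA13, and the scheme is not meant for practical use.

## 2 Task definition

Let $V$ be a set of $n\ge3$ nodes. We identify a digraph with its set of arcs and with its 0/1 matrix. A partial order is a **transitive directed acyclic graph** (TDAG).

An **instance** $I$ gives each pair three nonnegative rational weights. The weight $p_{uv}(+)=p_{vu}(-)$ is earned by the arc $(u,v)$, the weight $p_{uv}(-)$ by the arc $(v,u)$, and the weight $p_{uv}(0)=p_{vu}(0)$ when neither arc is present. Put $c(u,v)=p_{uv}(+)-p_{uv}(0)$ and $c(u,u)=0$. The total weight earned by a DAG $G$ is

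$$W(G)=W(\emptyset)+\langle c,G\rangle,\qquad \langle c,G\rangle=\sum_{u,v}c(u,v)G(u,v).$$

Let $OPT$ be the maximum of $W$ over all TDAGs. This is Eq. (7) of MGA13. We write $|I|$ for the length of the input.

The instance is **normalized** if the three weights of every pair sum to 1. In that case $|c|\le1$. Moreover, a total order, its reverse, and the empty order together earn $\binom n2$, so

$$OPT\ge n(n-1)/6\ge n^2/9. \tag{1}$$

### 2.1 Measures of difficulty

For $0<\alpha<1$, let $\Delta(\alpha)$ be the largest $\delta\le\alpha$ with the following property: every $N$-vertex graph that needs at least $\alpha N^2$ edge deletions to become triangle-free has at least $\delta N^3$ triangles. The function $\Delta$ is nondecreasing. The **triangle removal lemma** (Ruzsa and Szemerédi, 1978) says that $\Delta(\alpha)>0$. Fox (2011) proved that $1/\Delta(\alpha)$ is at most a tower of twos of height $O(\log(2/\alpha))$.

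An **$(N,\rho)$-RS graph** is a tripartite graph whose parts are copies of $\mathbb Z_N$, in which every edge lies in exactly one triangle and there are $\rho N^2>0$ triangles. Such a graph satisfies $N\le1/\Delta(\rho/9)$. Hence $N$ is at most a tower of height $O(\log(2/\rho))$, which is the best published bound we know.

Conversely, Behrend (1946) constructs, in time polynomial in $N$, a set $S\subseteq[1,N/3]$ of $Ne^{-O(\sqrt{\log N})}$ integers with no three-term progression. The triangles $(x,x+s,x+2s)$, for $x\in\mathbb Z_N$ and $s\in S$, form an RS graph with $\rho=e^{-O(\sqrt{\log N})}$.

## 3 Our framework

### 3.1 Relaxing and repairing

A directed path $v_1,\dots,v_j$ of a DAG $G$ is **open** if $j\ge3$ and $(v_1,v_j)\notin G$. Its **pairs** are its $j-1$ arcs together with $(v_1,v_j)$. An open path with three nodes is an **open triple**. A DAG is **$k$-layered** if some map $L:V\to\{1,\dots,k\}$ strictly increases along every arc.

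We first find a heavy layered DAG with few open triples, and then repair it. The two steps rest on the following lemmas.

**Lemma 1** *Given a normalized instance and integers $k\ge3$ and $\lambda\ge1$, one can find deterministically, in time $2^{\mathrm{poly}(k\lambda)}|I|^{O(1)}$, a $k$-layered DAG $G$ with $W(G)\ge OPT-3n^2/(2k)$ and at most $2n^3/\lambda$ open triples.*

**Lemma 2** *Let $k\ge3$ and $\alpha=1/(3888k^{10})$. If a $k$-layered DAG has at least $n^2/k^2$ open paths whose sets of pairs are disjoint, then it has at least $\Delta(\alpha)n^3$ open triples.*

Figure 1 combines them. The algorithm does not need to know $\Delta$.

> 1. Set $k=\lceil23/\varepsilon\rceil$ and $\lambda=1$.
> 2. Compute $G$ by Lemma 1. Set $U=\emptyset$ and $M=0$.
> 3. While $G\setminus U$ has a path from some $u$ to some $v\ne u$ with $(u,v)\notin G\cup U$, add the arcs of this path and the pair $(u,v)$ to $U$, and increase $M$ by one.
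> 4. If $M<n^2/k^2$, output the transitive closure of $G\setminus U$. Otherwise double $\lambda$ and return to step 2.

Figure 1: An approximation scheme for normalized instances.

**Theorem 1** *For every normalized instance and every $\varepsilon\in(0,1)$, the algorithm in Figure 1 outputs a TDAG of weight at least $(1-\varepsilon)OPT$. It runs in time*

$$2^{K^{O(1)}}|I|^{O(1)},\qquad K=1/\Delta(a_0\varepsilon^{10}),$$

*where $a_0>0$ is an absolute constant. In particular, the first factor is at most a tower of twos of height $O(\log(2/\varepsilon))$.*

**Proof.** Step 3 takes polynomial time and finds $M$ open paths with disjoint sets of pairs. By Lemmas 1 and 2, the test in step 4 succeeds as soon as $2/\lambda<\Delta(\alpha)$. Thus $\lambda$ never exceeds $4/\Delta(\alpha)$. Since $k\le1/\Delta(\alpha)$ and $k\le24/\varepsilon$, the time bound follows.

The output $G'$ is a TDAG. Every arc of $G\setminus G'$ lies in $U$. Every arc of $G'\setminus G$ also lies in $U$, since otherwise step 3 would not have stopped. Each path contributes at most $k$ pairs to $U$, so $|U|\le kM<n^2/k$. By (1),

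$$W(G')\ge OPT-\frac{5n^2}{2k}\ge\Bigl(1-\frac{45}{2k}\Bigr)OPT\ge(1-\varepsilon)OPT.\qquad\square$$

### 3.2 Dealing with long paths

Every open path contains an open triple. The difficulty is that triples taken from disjoint paths may share their pairs, so triangle removal does not apply directly. We show that this sharing is limited when the paths are drawn from a distribution of maximum entropy.

**Proof of Lemma 2.** For some $j$ with $3\le j\le k$, at least $n^2/k^3$ of the given paths have $j$ nodes. Arrange the positions $1,\dots,j$ on a cycle. Call a distribution on open paths $(v_1,\dots,v_j)$ **spread** if the nodes at any two consecutive positions of the cycle take each pair of values with probability at most $k^3/n^2$.

The uniform distribution on our $j$-node paths is spread. By compactness there is a spread distribution $\mu$ of maximum entropy.

*Conditional independence.* Two positions cut the cycle into two sides. We claim that, given the nodes at these two positions, the two sides are independent under $\mu$.

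To see this, resample the sides independently given those nodes. The law at any two consecutive positions is unchanged. In a DAG, being an open path is a conjunction of conditions on consecutive positions, so the new distribution is supported on open paths and is spread. Its entropy is strictly larger unless the sides were already conditionally independent. This proves the claim.

*Bounding the chords.* Fix $i$ with $3\le i\le j-1$, and write $(x,y,z,w)=(v_1,v_2,v_i,v_{i+1})$. Let $\mu(xz)$, $\mu(xyz)$, and so on denote the marginal probabilities of the values drawn. The claim gives

$$\mu(xyzw)\,\mu(xz)=\mu(xyz)\,\mu(xzw),\qquad \mu(xyzw)\,\mu(yw)=\mu(xyw)\,\mu(yzw). \tag{2}$$

Define the random variables

$$Z_1=\frac{\mu(xyz)\mu(xyw)}{\mu(xy)\mu(xyzw)},\qquad Z_2=\frac{\mu(xzw)\mu(yzw)}{\mu(zw)\mu(xyzw)},\qquad Z_3=\frac1{n^2\mu(yw)}.$$

Summing over the support of $\mu$ gives

$$E Z_1\le\sum_{x,y:\,\mu(xy)>0}\ \sum_{z,w}\frac{\mu(xyz)\mu(xyw)}{\mu(xy)}=1,$$

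and likewise $EZ_2\le1$. Also $EZ_3\le1$, because $(y,w)$ takes at most $n^2$ values. Multiplying the identities in (2) and using that $\mu$ is spread, we get

$$\mu(xz)=Z_1Z_2Z_3\,n^2\mu(xy)\mu(zw)\le Z_1Z_2Z_3\,k^6/n^2.$$

Each $Z$ exceeds $6k$ with probability at most $1/(6k)$, and there are fewer than $k$ choices of $i$. Therefore, with probability at least 1/2,

$$\mu(v_1v_i)\le216k^9/n^2\quad\text{for all }2\le i\le j. \tag{3}$$

The cases $i=2$ and $i=j$ hold simply because $\mu$ is spread.

*Passing to triangles.* Let $G$ be the DAG. For the least $i$ with $(v_1,v_{i+1})\notin G$, the triple $(v_1,v_i,v_{i+1})$ is open. Hence there is a fixed $i$ for which the event $\mathcal E$ that (3) holds and $(v_1,v_i,v_{i+1})$ is open has probability at least $1/(2k)$.

Form a tripartite graph on three copies of $V$. Join $u_1$ to $v_2$, and $u_2$ to $v_3$, whenever $(u,v)\in G$. Join $u_1$ to $v_3$ whenever $(u,v)\notin G$. The triangles of this graph are exactly the open triples of $G$.

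On $\mathcal E$, the triple $(v_1,v_i,v_{i+1})$ is a triangle. For any fixed edge, the probability that $\mathcal E$ occurs and this triangle contains the edge is at most $216k^9/n^2$, by (3) and spreadness. A set of edges meeting all triangles therefore has size at least

$$\frac{n^2}{432k^{10}}=\alpha(3n)^2.$$

By the definition of $\Delta$, there are at least $\Delta(\alpha)(3n)^3$ triangles. $\square$

### 3.3 Searching over node types

We prove Lemma 1 by moving the choices from pairs to nodes. The resulting problem is a dense constraint problem, to which exhaustive sampling applies (Arora et al., 1999; Goldreich et al., 1998). We include a proof of the deterministic form that we need.

**Lemma 3** *Let $|Q|=q\ge2$. Let $h:(V\times Q)^3\to[-1,1]$ be a rational table that vanishes whenever two of the three nodes coincide. For $\tau:V\to Q$, put*

$$\mathrm{val}(\tau)=n^{-3}\sum_{u,v,w}h\bigl((u,\tau(u)),(v,\tau(v)),(w,\tau(w))\bigr).$$

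*Given an integer $1/\eta$, one can find deterministically a $\tau$ whose value is within $\eta$ of the maximum, in time $2^{\mathrm{poly}(\log q,1/\eta)}$ times a polynomial in the size of the table.*

**Proof.** It suffices to obtain error $O(\eta)$. Add dummy nodes, on which $h=0$, so that $n$ is a power of two. This scales all values by a factor between 1/8 and 1. Symmetrize $h$, and extend it trilinearly to signed measures on $V\times Q$.

Identify an assignment $\tau$ with the uniform measure on $\{(v,\tau(v)):v\in V\}$. If $m$ is a convex combination of assignments, then $h(m,m,m)$ is affine in the label distribution of each single node. So $m$ can be rounded node by node without loss. Let $\mu$ be an optimal assignment.

*Finding a sample.* A **sample** is a list of $r=\lceil2\eta^{-2}\ln(2q^2)\rceil$ pairs $(y_i,z_i)$ of elements of $V\times Q$. Its errors are

$$e_1=\mathop{\rm avg}_u\max_a\Bigl|h((u,a),\mu,\mu)-\tfrac1r\sum_ih((u,a),y_i,z_i)\Bigr|,$$

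$$e_2=\mathop{\rm avg}_{u,v}\max_{a,b}\Bigl|h((u,a),(v,b),\mu)-\tfrac1r\sum_ih((u,a),(v,b),z_i)\Bigr|.$$

Let $R=q^2/\eta^2$. If $n^2\le R$, take the list of all pairs of nodes. Otherwise identify $V\times V$ with the field of order $n^2$, and list the values of a random affine map at $R$ fixed distinct points. These values are uniform and pairwise independent.

Label the listed nodes according to $\mu$. Each of the averages above, when taken over this list, has the correct mean and variance at most $1/R$. The expected maximum of $q^2$ absolute deviations is thus at most $\sqrt{q^2/R}=\eta$.

Now draw $r$ entries of the list independently. By Hoeffding's lemma, the expected maximum of the additional deviations is at most $\sqrt{2\ln(2q^2)/r}\le\eta$. Hence some outcome has $e_1+e_2\le4\eta$.

We enumerate all lists, all choices of $r$ entries, and all labelings of those entries. This gives at most $n^4R^rq^{2r}$ samples, one of which has $e_1+e_2\le4\eta$.

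*Using a sample.* Put $\ell=1/\eta$. For each sample we construct assignments $\nu_1,\dots,\nu_\ell$. Having constructed the first $j$, let

$$t=j/\ell,\qquad \beta=\ell^{-1}\sum_{i\le j}\nu_i,\qquad m_j=(1-t)\mu+\beta.$$

For every assignment $\nu$,

$$h(\nu,m_j,m_j)=(1-t)^2h(\nu,\mu,\mu)+2(1-t)h(\nu,\beta,\mu)+h(\nu,\beta,\beta).$$

Replace the two terms that involve $\mu$ by their sample averages. The resulting estimate is computable and is a sum over the nodes, so we can choose $\nu_{j+1}$ to maximize it.

For the good sample, the estimate errs by at most $4\eta$ for every $\nu$. Thus $d=\nu_{j+1}-\mu$ satisfies $h(d,m_j,m_j)\ge-8\eta$. Since $m_{j+1}=m_j+d/\ell$ and $\|d\|_1\le2$,

$$h(m_{j+1},m_{j+1},m_{j+1})\ge h(m_j,m_j,m_j)-\frac{24\eta}{\ell}-\frac{12}{\ell^2}-\frac8{\ell^3}.$$

The total loss from $m_0=\mu$ to $m_\ell$ is at most $44\eta$. The measure $m_\ell$ does not involve $\mu$, so we can round it. We return the best assignment found over all samples. $\square$

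The next proof uses the iterative form of weak regularity (Frieze and Kannan, 1999; Trevisan et al., 2009), with the objective $c$ as an additional direction.

**Proof of Lemma 1.** Cut a topological order of an optimal TDAG into $k$ intervals of at most $\lceil n/k\rceil$ nodes, and delete the arcs inside the intervals. The result $P$ is a $k$-layered TDAG with $W(P)\ge OPT-n^2/(2k)$.

For $X\in[0,1]^{V\times V}$, define

$$T(X)=\sum_{u,v,w}X(u,v)X(v,w)\bigl(1-X(u,w)\bigr),\qquad F(X)=\frac{\langle c,X\rangle}{n^2}-\lambda\frac{T(X)}{n^3}.$$

All the matrices we use are supported on layered DAGs, so only triples of distinct nodes contribute to $T$. For a DAG, $T$ counts the open triples. In particular, $T(P)=0$.

*Programs and types.* Set $\eta=1/(4k(1+\lambda))$ and $s=1/\eta^2$. A **program** is a word $\sigma\in\{\ast,+,-\}^s$. A **type** is an element of $Q=\{1,\dots,k\}\times\{0,1\}^{2s}$. An assignment $\tau:V\to Q$ specifies layers $L(v)$ and sets $A_1,B_1,\dots,A_s,B_s\subseteq V$.

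Let $D_i$ be $c$, $\mathbf 1_{A_i\times B_i}$, or $-\mathbf 1_{A_i\times B_i}$, according as $\sigma_i$ is $\ast$, $+$, or $-$. Starting from $X_0=0$, let $X_i$ be the Euclidean projection of $X_{i-1}+\eta D_i$ onto the box

$$\{X\in[0,1]^{V\times V}:X(u,v)=0\text{ unless }L(u)<L(v)\}.$$

Write $X_{\sigma,\tau}=X_s$. The projection acts entry by entry, so $X_{\sigma,\tau}(u,v)$ depends only on $\sigma$, $c(u,v)$, $\tau(u)$, and $\tau(v)$.

*A good description exists.* Use the layers of $P$, so that the box contains $P$. As long as some $D$ of the form $c$ or $\pm\mathbf 1_{A\times B}$ has $\langle P-X_{i-1},D\rangle>\eta n^2$, take $D_i=D$. Then

$$\|P-X_i\|_2^2\le\|P-X_{i-1}-\eta D_i\|_2^2<\|P-X_{i-1}\|_2^2-\eta^2n^2.$$

Since $\|P\|_2^2\le n^2$, the process stops within $s$ steps. Fill any remaining steps with empty rectangles.

The final matrix $X$ satisfies $\langle c,X\rangle\ge\langle c,P\rangle-\eta n^2$. It also satisfies

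$$\Bigl|\sum_{u,v}f(u)g(v)(P-X)(u,v)\Bigr|\le\eta n^2\quad\text{for all }f,g:V\to[0,1], \tag{4}$$

because the extremes of the sum are attained at indicator functions.

In $T$, replace $X$ by $P$ in one factor at a time. When the node absent from that factor is fixed, the change has the form (4). Hence $T(X)\le3\eta n^3$, and

$$F(X)\ge F(P)-(1+3\lambda)\eta.$$

*Finding a good description.* Enumerate the $3^s$ programs. For each, apply Lemma 3 to the table whose value on distinct nodes $u,v,w$ with given types is

$$\frac1{3+\lambda}\Bigl[\frac n{n-2}c(u,v)X(u,v)-\lambda X(u,v)X(v,w)\bigl(1-X(u,w)\bigr)\Bigr].$$

Here the entries of $X$ are computed from the program and the types. The table takes values in $[-1,1]$, and $\mathrm{val}(\tau)=F(X_{\sigma,\tau})/(3+\lambda)$. Since $\log q=\mathrm{poly}(k\lambda)$, we obtain within the stated time a matrix $X$ with

$$F(X)\ge F(P)-(4+4\lambda)\eta=F(P)-1/k.$$

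The function $F$ is affine in each entry permitted by the layers. Round these entries one at a time without decreasing $F$. This gives a $k$-layered DAG $G$ with

$$\frac{\langle c,G-P\rangle}{n^2}\ge\lambda\frac{T(G)}{n^3}-\frac1k.$$

As $T(G)\ge0$, we get $W(G)\ge W(P)-n^2/k$. As the left side is at most 1, we also get $T(G)\le2n^3/\lambda$. $\square$

### 3.4 Dealing with unnormalized weights

Without normalization, the weight may be concentrated on few pairs, and an additive error proportional to $n^2$ is of no use. We turn to the usual linear relaxation of partial orders (Müller, 1996). It has a variable $x_{uv}\ge0$ for each ordered pair of distinct nodes, and the constraints

$$x_{uv}+x_{vu}\le1,\qquad x_{uv}+x_{vw}-x_{uw}\le1\quad(u,v,w\text{ distinct}). \tag{5}$$

> 1. Maximize $\sum_{\{u,v\}}\bigl[p_{uv}(+)x_{uv}+p_{uv}(-)x_{vu}+p_{uv}(0)(1-x_{uv}-x_{vu})\bigr]$ subject to (5).
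> 2. Choose independent uniform numbers $r_v\in[0,1]$.
> 3. Output $G=\{(u,v):u\ne v,\ r_v-r_u>(1-x_{uv})/2\}$.

Figure 2: An algorithm for arbitrary nonnegative weights.

**Theorem 2** *For arbitrary nonnegative weights, the algorithm in Figure 2 outputs a TDAG of expected weight at least $OPT/2$, and it can be derandomized in polynomial time. Assuming the Unique Games Conjecture, every constant ratio above 1/2 is NP-hard to achieve for such weights.*

**Proof.** The numbers $r_v$ increase along arcs, so $G$ is acyclic. If $(u,v)$ and $(v,w)$ are arcs, then (5) gives

$$r_w-r_u>(2-x_{uv}-x_{vw})/2\ge(1-x_{uw})/2.$$

Thus $G$ is transitive.

The arc $(u,v)$ is present with probability $(1+x_{uv})^2/8\ge x_{uv}/2$. Since $(1+x)^2\le1+3x$ on $[0,1]$, the nodes $u$ and $v$ are incomparable with probability at least

$$\tfrac34-\tfrac38(x_{uv}+x_{vu})\ge\tfrac34(1-x_{uv}-x_{vu}).$$

So the expected weight is at least half the value of the relaxation, and that value is at least $OPT$.

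To derandomize, fix the $r_v$ in turn. The conditional expectation of $W(G)$ is a piecewise linear function of the next $r_v$, possibly with jumps, and it has $O(n)$ computable pieces. At the midpoint of some piece it is at least its mean, and we choose that midpoint. Each choice at most doubles the common denominator of the thresholds and the chosen numbers, so bit lengths remain polynomial.

When all $p_{uv}(0)$ vanish, passing to a linear extension cannot decrease the weight. The problem is then Maximum Acyclic Subgraph. Under the Unique Games Conjecture, that problem is NP-hard to approximate within any constant above 1/2 (Guruswami et al., 2008).[^1] $\square$

[^1]: A proof of the conjecture has been announced (OpenAI, 2026). We keep it as an explicit hypothesis.

## 4 Lower bounds

We now show that triangles are a real obstacle for normalized instances. The reduction packs many copies of an independent set problem into one instance, and uses an RS graph to keep the copies from interacting.

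**Theorem 3** *There are absolute constants $b>0$ and $C\in\mathbb N$, and a polynomial-time algorithm, with the following property. Given a 3CNF formula of length $m\ge2$ and an $(N,\rho)$-RS graph with $N\ge m^C$, the algorithm outputs a normalized instance and a number $\theta$. If the formula is satisfiable, then $OPT\ge\theta$. Otherwise $OPT<(1-b\rho^{12})\theta$.*

**Proof.** Write $\mathrm{ind}$ for the independence number. We use the following consequence of the PCP theorem (Arora et al., 1998; Alimonti and Kann, 2000). For a constant $g\in(0,1)$, a formula can be mapped in polynomial time to a cubic graph $H$ and an integer $a\le|V(H)|$ such that:

- if the formula is satisfiable, then $\mathrm{ind}(H)\ge a$;
- otherwise, $\mathrm{ind}(H)\le a-g|E(H)|$.

Choose $C$ so that $|E(H)|\le m^C$. By taking disjoint copies, we may assume $N/2<|E(H)|\le N$. Name the edges of $H$ by distinct elements of $\mathbb Z_N$. Color the vertices properly with four colors, and let $e_1(i),e_2(i),e_3(i)$ be the edges at vertex $i$.

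*Covering by shifts.* Write the triangles of the RS graph as $(e,y,z)$. If we translate the $e$-part and the $z$-part by independent random elements of $\mathbb Z_N$, any given pair $(e,z)$ becomes an edge with probability $\rho$. Choosing translations greedily, we obtain $t=\lceil\rho^{-1}\ln(8/g)\rceil$ copies $R_1,\dots,R_t$ that cover all but at most $gN^2/8$ of these pairs. Note that $t=O(N^2)$.

Let $\kappa(e,z)$ be the first index covering $(e,z)$, or 0 if there is none. For $z\in\mathbb Z_N$, let $H_z$ be $H$ without the edges $e$ for which $\kappa(e,z)=0$. Then

$$N\,\mathrm{ind}(H)\le\sum_z\mathrm{ind}(H_z)\le N\,\mathrm{ind}(H)+gN^2/8. \tag{6}$$

*Main arcs.* The **signature** of $(i,z)\in V(H)\times\mathbb Z_N$ consists of the color of $i$ and the three numbers $\kappa(e_s(i),z)$, for $s=1,2,3$. For each signature $\sigma$, create two blocks of nodes: a copy $A_\sigma$ of the color class named in $\sigma$, and a copy $B_\sigma$ of $\mathbb Z_N$. If $(i,z)$ has signature $\sigma$, its **main arc** goes from $i\in A_\sigma$ to $z\in B_\sigma$.

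*Wires.* Let $e=ii'$ be an edge of $H_z$, where $i$ has the smaller color. The **kind** of $(e,z)$ is $(\sigma,\sigma',s,s')$, where $\sigma$ and $\sigma'$ are the signatures of $(i,z)$ and $(i',z)$, and $e=e_s(i)=e_{s'}(i')$. The kind determines $\kappa=\kappa(e,z)$.

For each kind that occurs, create seven **private** blocks $U_2,\dots,U_8$, each a copy of $\mathbb Z_N$. Put $U_0=A_\sigma$, $U_1=B_\sigma$, $U_9=A_{\sigma'}$, and $U_{10}=B_{\sigma'}$.

Let $(e,y,z)$ be the triangle of $R_\kappa$ on the edge $(e,z)$. The **wire** of $(e,z)$ is the directed path

$$i\to z\to y\to e\to z\to y\to e\to z\to y\to i'\to z,$$

whose eleven nodes lie in $U_0,\dots,U_{10}$, in that order. Its first and last arcs are main arcs. We call the other eight arcs **inner**.

The **reward arcs** are all main and inner arcs. The **penalty pairs** are the nine ordered pairs at distance two along each wire. Colors increase along wires, so the reward arcs form an acyclic digraph, even when each block is contracted to a point.

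*The wires do not interact.* Fix a kind. Identify $i\in U_0$ with $e_s(i)$, and $i'\in U_9$ with $e_{s'}(i')$. These maps are injective, because color classes are independent. Now $U_0,U_1,U_2,\dots$ map injectively into the $e$-, $z$-, and $y$-parts of $R_\kappa$, in cyclic order.

Under this identification, every reward arc from $U_h$ to $U_{h+1}$ is an edge of $R_\kappa$. For inner arcs this holds by construction, and for main arcs it holds by the definition of the signature. The penalty pairs of this kind are edges of $R_\kappa$ too. We draw two consequences.

(i) *An inner arc or a penalty pair belongs to only one wire.* It has an endpoint in a private block, which determines the kind. It also lies in a unique triangle of $R_\kappa$, which determines $(e,z)$.

(ii) *The only path of reward arcs joining the ends of a penalty pair is the two-arc path in its wire.* Suppose the pair goes from $U_h$ to $U_{h+2}$. If $h\le6$, all arcs entering $U_{h+2}$ come from $U_{h+1}$, and all arcs entering $U_{h+1}$ come from $U_h$. If $h\in\{7,8\}$, all arcs leaving $U_h$ go to $U_{h+1}$, and all arcs leaving $U_{h+1}$ go to $U_{h+2}$. In either case, acyclicity of the blocks forces the path to have exactly two arcs. Its middle node completes the penalty pair to a triangle of $R_\kappa$, and so is unique.

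*Weights.* Reward arcs and penalty pairs occupy different unordered pairs. Set

$$(p(+),p(-),p(0))=\begin{cases}(2/3,\ 1/6,\ 1/6)&\text{on reward arcs,}\\(0,\ 1/2,\ 1/2)&\text{on penalty pairs,}\\(1/3,\ 1/3,\ 1/3)&\text{on the remaining pairs.}\end{cases}$$

Then $c=1/2$ on reward arcs, $c=-1/2$ on penalty pairs, and $c=0$ on every other ordered pair.

Let $J$ be the graph whose vertices are the reward arcs, in which each penalty pair joins the two arcs of its path. By (i), $J$ is the disjoint union of the graphs $H_z$, with eight new vertices inserted into every edge. Inserting two vertices into an edge raises the independence number by exactly one. Hence

$$\mathrm{ind}(J)=\sum_z\bigl(\mathrm{ind}(H_z)+4|E(H_z)|\bigr). \tag{7}$$

We claim that $OPT=W(\emptyset)+\mathrm{ind}(J)/2$.

For the lower bound, take a maximum independent set of $J$. Its transitive closure is a TDAG, and by (ii) it contains no penalty pair.

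For the upper bound, let $S$ be the set of reward arcs in some TDAG. By transitivity, each edge of $J[S]$ puts its own penalty pair into the TDAG. So twice the gain over $W(\emptyset)$ is at most $|S|-|E(J[S])|\le\mathrm{ind}(J)$. This proves the claim.

*The gap.* Put

$$\theta=W(\emptyset)+\frac{Na}2+2\sum_z|E(H_z)|.$$

By (6) and (7), a satisfiable formula gives $OPT\ge\theta$, and an unsatisfiable formula gives $OPT\le\theta-3gN^2/16$. There are $O(t^6)$ blocks, each with at most $N$ nodes. The construction therefore takes polynomial time, and $\theta=O(t^{12}N^2)=O(\rho^{-12}N^2)$. The theorem follows for a small enough rational $b$. $\square$

**Corollary 1** *Consider deterministic $(1-\varepsilon)$-approximation schemes for normalized instances.*

*(a) Suppose that, for some $\gamma>0$, 3SAT on inputs of length $m$ cannot be solved in time $O(2^{m^\gamma})$. Then no scheme runs in time $|I|^{(1/\varepsilon)^{o(\log(1/\varepsilon))}}$. In particular, none runs in time $|I|^{\mathrm{poly}(1/\varepsilon)}$.*

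*(b) Suppose that, for some $\gamma>0$ and all large $m$, 3SAT on inputs of length $m$ requires circuits of size $2^{m^\gamma}$. If a scheme runs in time $f(\varepsilon)|I|^{O(1)}$, then every $(N,\rho)$-RS graph with $N$ sufficiently large satisfies*

$$f(b\rho^{12})\ge2^{N^{\Omega(1)}}.$$

**Proof.** For (a), apply Theorem 3 to the Behrend graph with $N=m^C$. The instance has size $m^{O(1)}$, and an approximation with $\varepsilon=e^{-\Theta(\sqrt{\log m})}$ decides the formula. A scheme with the stated running time would do so in time $2^{m^{o(1)}}$.

For (b), take $m=\lfloor N^{1/C}\rfloor$ and wire the RS graph into the reduction. Running the scheme with $\varepsilon=b\rho^{12}$ gives circuits for 3SAT of size polynomial in $N$ and $f(b\rho^{12})$. $\square$

Under the hypothesis of (b), a scheme whose $f$ is a tower of height $o(\log(1/\varepsilon))$ would bound $N$ by a tower of height $o(\log(1/\rho))$. This would improve the bound recalled in Sect. 2.1.

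## 5 Related work

For total orders, the greedy method goes back to Cohen et al. (1999). Arora et al. (2002) obtain additive error $\varepsilon n^2$ in time $n^{\mathrm{poly}(1/\varepsilon)}$, and Kenyon-Mathieu and Schudy (2007) give a scheme for the number of disagreements in tournaments. Corollary 1(a) shows that, under its hypothesis, allowing incomparability makes additive approximation strictly harder.

For partial orders and preorders, Irmai et al. (2025) use directed cuts to obtain a 1/4-approximation of the signed objective $\langle c,G\rangle$, which omits the term $W(\emptyset)$. Kenkre et al. (2015) round linear programs for related digraph ordering problems.

The closest precedents for Theorem 1 estimate the edit distance from an unweighted graph to a graph property. Alon et al. (2009) do this for every monotone property using strong regularity, and they prove NP-hardness of error $n^{2-\delta}$ for properties that hold for all bipartite graphs. Fischer and Newman (2007) show that testable properties admit distance estimation, and Carenini and Seth (2026) obtain this with polynomial loss. These results make it natural to expect some approximation scheme here. Theorem 1 constructs the order for weighted inputs and bounds the time in terms of triangle removal alone, although the repair involves paths with up to $\Theta(1/\varepsilon)$ nodes.

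Alon and Fox (2015) show that testing whether a digraph is a poset is at least as hard as testing triangle-freeness. Lemma 2 goes in the opposite direction for layered DAGs. Fox et al. (2018) reduce cycle removal to triangle removal in the arithmetic setting, by a different argument. Cutting a linear extension into intervals is a standard device, used for example by Fekete and Kun (2023). Fox and Zhao (2022) use RS graphs to show that triangle-free graphs need very large approximate triangle-free templates. Theorem 3 is a computational obstruction with the same source.

## 6 Summary and future work

We have raised the guarantee of MGA13 from 1/3 to $1-\varepsilon$ for probabilities, and to 1/2 for arbitrary nonnegative weights. Under the stated complexity hypotheses, the second ratio is optimal, and the first cannot be reached in time $n^{\mathrm{poly}(1/\varepsilon)}$.

Our upper bound is expressed through triangle removal and our lower bound through RS graphs. We have not shown that the two match. For the expected loss $\binom n2-W(G)$, Theorem 1 gives only an additive guarantee. It would also be useful to know which ratios can be reached on normalized instances at the speed of the greedy algorithm.
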